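# Mirror and Add: One Reflection Explains the Low Rank of Sorted Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting the entries of a tensor can make it much easier to factorize. The theoretical basis of the EinSort compression method is that $L$ sorted uniform samples, folded into a matrix, are asymptotically of rank at most 3. The existing proof rests on the Beta law of order statistics. We replace it with one reflection: adding the sample to a mirrored copy shows that, for an explicit matrix of rank at most 2, every entry's error is distributed exactly as the centered sum of the *unsorted* sample divided by $L+1$. The result follows for all matrix shapes, with the original rate $\mathcal O_p[L^{-1/2}]$.

## 1 Introduction

Low-rank factorization is a standard way to compress large models, and its accuracy depends on how the data are arranged (Gleich, 2024). EinSort (Koike-Akino et al., 2026) uses this freedom by sorting the entries before decomposition. Its main theoretical result, their Lemma 2.1, says that a sorted and folded uniform sample is approximated in probability by a matrix of rank at most 3. Their proof gives an error of $\mathcal O_p[L^{-1/2}]$ in each entry.

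That proof quotes the distribution of each order statistic, takes its mean and variance, and maximizes the variance over positions. None of these steps is needed. The symmetry of an interval about its midpoint reduces the whole statement to the variance of a sum of independent variables.

This note makes three contributions: (1) We prove the lemma at full strength from one identity, citing no result on order statistics. (2) We obtain the optimal rank 2 and the exact law of every entry's error. (3) We deduce whole-matrix error bounds and a guarantee for row-wise sorting.

## 2 Reflection for sorted matrices

### 2.1 Mirroring around a pivot

We begin with a toy example of four numbers in $[0,10]$. Call the second smallest, $x=5$, the **pivot**. Mirror the smaller number within $[0,x]$ and the larger ones within $[x,10]$:

| | below | pivot | above | above | total |
|---|---|---|---|---|---|
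| sample | 1 | 5 | 8 | 9 | 23 |
| mirrored | 4 | 5 | 7 | 6 | 22 |
| sum | $0+x$ | $2x$ | $x+10$ | $x+10$ | $5x+20$ |

Every number except the pivot cancels, so the two totals determine the pivot: $5x+20=23+22$. For a uniform sample, the mirrored row is again a uniform sample. Both totals then concentrate, and hence so does the pivot.

### 2.2 Theoretical analysis

We write $\mathbb Z_L=\{0,\dots,L-1\}$.

**Lemma 2.1.** *Let $X_0,\dots,X_{L-1}$ be i.i.d. uniform on $[a,b]$, with $a<b$ and $L=MN$. Sort them as $X_{(0)}\le\dots\le X_{(L-1)}$, and set $X_{i,j}=X_{(Ni+j)}$ for $i\in\mathbb Z_M$, $j\in\mathbb Z_N$. Define*

$$
Z=\sum_{m\in\mathbb Z_L}\Big(X_m-\frac{a+b}{2}\Big),\qquad
A_{i,j}=a+(b-a)\frac{Ni+j+1}{L+1},\qquad
B_{i,j}=A_{i,j}+\frac{Z}{L+1}.
$$

*Then $A$ and $B$ have rank at most 2, and each entry of $X-B$ has the same law as $Z/(L+1)$. Moreover, for all $i,j$,*

$$
\mathbb E\,(X_{i,j}-B_{i,j})^2\le\frac{(b-a)^2}{12L},\qquad
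\mathbb E\,(X_{i,j}-A_{i,j})^2\le\frac{(b-a)^2}{3L}. \tag{1}
$$

*In particular, both matrices approximate $X$ in probability as $L\to\infty$, with entrywise error $\mathcal O_p[L^{-1/2}]$.*

The proof is in Appendix B.1. The deterministic matrix $A$ is the approximant of Koike-Akino et al. (2026), who write it as a sum of three rank-one terms. We assume no relation between $M$ and $N$, so Lemma 2.1 contains both their statement and their rate. The rest of Appendix B gives consequences, which the proof does not use.

## 3 Comparison of proofs

We know of no other written proof of the lemma than the original. However, several classical arguments about sample quantiles can be adapted to it, and Table 1 includes them.

*Table 1: Routes to the entrywise rate $\mathcal O_p[L^{-1/2}]$.*

| Route | Starting point | Remaining work |
|---|---|---|
| Original proof | Beta law of $X_{(k)}$ | Two Beta moments; maximize the variance over $k$ |
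| Spacings | Representation by exponential variables | Control a ratio of dependent sums |
| Insertion | Ranks of two additional samples | Two moments by counting; maximize over $k$ |
| Thresholding | Binomial counts below a threshold | Convert each tail to a count; bound the two tails |
| Empirical process | Dvoretzky–Kiefer–Wolfowitz (DKW) inequality | Invert the empirical distribution function |
| **Reflection** | **An interval is symmetric** | **Add two samples; use the variance of $Z$** |

Insertion and thresholding are also elementary, but they estimate a quantity that changes with the position $k$. Reflection gives an equality that reduces all positions and both tails to the single variable $Z$.

## 4 Conclusion

We showed that the low rank of a sorted uniform matrix is the law of large numbers for a mirrored sample. Any bound on the sum $Z$ transfers without loss to each entry of the rank-2 approximation error $X-B$.

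## Impact Statement

This note simplifies a mathematical argument and introduces no new model or dataset.

## A Related work

### A.1 Reordering and low rank

The low-rank statement, the matrix $A$, and the row-sorting result are due to Koike-Akino et al. (2026). Gleich (2024) shows that reorganizing data can improve low-rank approximation by an unbounded factor. That a folded arithmetic progression has rank at most 2 is standard in the tensor-train literature (Oseledets, 2013).

### A.2 Concentration of order statistics

The Beta law and the exponential representation are treated by David and Nagaraja (2003), and thresholding by Serfling (1980). Insertion is the folklore argument known as Bayes' billiards. Marchal and Arbel (2017) prove sub-Gaussian bounds for Beta variables, and Reeve (2024) gives a short martingale proof of the DKW inequality.

### A.3 Symmetry and regression

Our ingredients are classical. Pairing a sample with its mirror image is the idea behind Gauss's summation trick and antithetic variates (Hammersley and Morton, 1956). Our reflection reverses the spacings on each side of the pivot, so its invariance is a special case of the exchangeability of uniform spacings (Pyke, 1965). The shift from $A$ to $B$ parallels the centering in Watson's (1961) statistic.

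The closest work we know is that of Balakrishnan and Akhundov (2003), who characterize the distributions whose sample mean has a linear regression on an order statistic. Conditioning our identity (2) on the pivot recovers this linearity for the uniform law. Our contribution is to use its pathwise form as a proof of concentration, which we have not seen elsewhere.

## B Theoretical analysis

### B.1 Proof of Lemma 2.1

*Proof.* Both $A$ and $B$ have entries of the form $u_i+v_j$, so their ranks are at most 2.

Fix $k=Ni+j$ and let $x=X_{(k)}$ be the pivot. Ties have probability zero. Define the mirrored sample

$$
X'_m=\begin{cases}
a+x-X_m, & X_m<x,\\
x, & X_m=x,\\
x+b-X_m, & X_m>x.
\end{cases}
$$

Condition on the index of the pivot, its value $x$, and the set of $k$ indices whose samples lie below it. Since the joint density is constant, the other samples are uniform on a box whose sides are $(a,x)$ or $(x,b)$. Mirroring reflects this box through its center, which preserves its uniform law. Hence $(X'_m)$ has the same law as $(X_m)$, and its centered sum $Z'=\sum_m\big(X'_m-\frac{a+b}{2}\big)$ has the same law as $Z$.

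Adding the two samples term by term gives

$$
\begin{aligned}
Z+Z'&=k(a+x)+2x+(L-1-k)(x+b)-L(a+b)\\
&=(L+1)(x-a)-(k+1)(b-a)\\
&=(L+1)(X_{i,j}-A_{i,j}).
\end{aligned}\tag{2}
$$

Equivalently, $X_{i,j}-B_{i,j}=Z'/(L+1)$. By independence, $\mathbb E Z^2=L(b-a)^2/12$. Together with $(Z+Z')^2\le 2Z^2+2Z'^2$, this gives (1), and Chebyshev's inequality gives the rate. ∎

### B.2 Whole-matrix error

The approximation also holds for all entries simultaneously, and in relative Frobenius norm.

**Proposition B.1.** *In the setting of Lemma 2.1, as $L\to\infty$,*

$$
\max_{i,j}|X_{i,j}-A_{i,j}|=\mathcal O_p\Big[\sqrt{(\log L)/L}\Big],\qquad
\frac{\|X-A\|_{\mathrm F}}{\|A\|_{\mathrm F}}=\mathcal O_p[L^{-1/2}].
$$

*Proof.* Let $w=b-a$. Comparing power series gives $\sinh(u)/u\le e^{u^2/6}$, so $\mathbb E e^{tZ}\le e^{Lw^2t^2/24}$ for all real $t$. Markov's inequality applied to $e^{\pm tZ}$ with $t=12\varepsilon/w$ yields

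$$
\mathbb P(|Z|\ge Lw\varepsilon)\le 2e^{-6L\varepsilon^2}\qquad(\varepsilon>0).
$$

Take a union bound over $Z$ and the $L$ mirrored sums $Z'$, one for each entry. By (2),

$$
\mathbb P\Big(\max_{i,j}|X_{i,j}-A_{i,j}|\ge 2w\varepsilon\Big)\le 2(L+1)e^{-6L\varepsilon^2}.
$$

The choice $\varepsilon^2=(\log L)/L$ proves the first claim.

Summing (1) gives $\mathbb E\|X-A\|_{\mathrm F}^2\le w^2/3$. Since $\|A\|_{\mathrm F}^2/L\to\int_0^1(a+wu)^2\,\mathrm du>0$, the second claim follows. ∎

### B.3 Optimality of the rank

**Proposition B.2.** *For $M=2$ and $N\to\infty$, no sequence of matrices of rank at most 1, even a random one, approximates $X$ entrywise in probability.*

*Proof.* By Lemma 2.1, the four corner entries of $X$ converge in probability to

$$
\begin{bmatrix}a&(a+b)/2\\ (a+b)/2&b\end{bmatrix},
$$

whose determinant is $-(b-a)^2/4\ne0$. Every $2\times2$ minor of a matrix of rank at most 1 vanishes, so its corners cannot have this limit. ∎

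### B.4 Row sorting

The row-sorting result of Koike-Akino et al. (2026) also follows from (1).

**Proposition B.3.** *Let an $M\times N$ matrix have i.i.d. entries whose quantile function $Q$ is $C$-Lipschitz on $(0,1)$ and not identically zero. Sort each row to obtain $S$, and put $q_j=Q\big(\frac{j+1}{N+1}\big)$ for $j\in\mathbb Z_N$. Then, as $N\to\infty$,*

$$
\frac{\|S-1_Mq^\top\|_{\mathrm F}}{\|1_Mq^\top\|_{\mathrm F}}=\mathcal O_p[N^{-1/2}].
$$

*Proof.* Realize the entries as $Q(U_{i,j})$ with $U_{i,j}$ i.i.d. uniform on $(0,1)$. As $Q$ is nondecreasing, it commutes with sorting. Applying (1) to each row gives $\mathbb E(S_{i,j}-q_j)^2\le C^2/(3N)$, so the squared numerator has mean at most $MC^2/3$. The squared denominator is $MN\big(\int_0^1Q(u)^2\,\mathrm du+o(1)\big)$, and the integral is positive. ∎

The hypothesis holds with $C=1/c$ when the support is an interval on which the density is at least $c>0$. The original proof uses this interval condition implicitly, and it cannot be dropped. For example, take the uniform law on $[0,1]\cup[2,3]$, with $M=1$ and $N$ even. If $K$ samples fall in $[0,1]$, then at least $|K-N/2|$ entries have error at least 1. This count is of order $\sqrt N$ by the central limit theorem, so the relative error is at least of order $N^{-1/4}$.

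## C Benefits and limitations

The reflection proof has the following benefits:

- It computes neither the law nor the exact moments of any order statistic beforehand.
- It treats all entries and all matrix shapes at once.
- Its mean squared error for $B$ is exactly $\frac{L(b-a)^2}{12(L+1)^2}$ in every entry. This is less than one third of the original worst-entry bound $\frac{(b-a)^2}{4(L+2)}$.

It also has limitations, none of which affects the original statement or rate:

- For the deterministic matrix $A$, its leading constant is $1/3$ instead of $1/4$. It also misses the smaller variance of the extreme entries.
- The logarithm in Proposition B.1 comes from the union bound, and the DKW inequality removes it.
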